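# Transportability Without Do-Calculus: From Structural Equations to the Graphical Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pearl and Bareinboim (2014) gave a recursive graphical criterion for carrying a causal effect from an experimental population to one that can only be observed. Their proof calls on two rules of the do-calculus, and through them on the soundness of d-separation. We prove the criterion directly from the structural equations. The argument has two steps, each one paragraph long: a conditional probability depends only on the mechanisms in a certain set of nodes, and the hypotheses of the criterion keep the altered mechanisms out of that set. A change of population and an intervention are handled by the same two steps.

*Key words and phrases:* Transportability, selection diagrams, structural equations, invariance.

## 1. Introduction: Rules vs. Mechanisms

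An experiment informs us about another population to the extent that the two share mechanisms. To justify a transfer, one must show that the quantity transferred does not depend on the mechanisms that differ.

Pearl and Bareinboim (2014), henceforth PB, turned this requirement into a test on a graph. Their main result is the recursive criterion of their Theorem 3, which builds on the stratum-specific criterion of their Theorem 2. The printed proofs are brief because the work is delegated. They rest on three things:

1. an encoding of both populations in one distribution, by conditioning on selection variables;
2. Rule 1 of the do-calculus, that is, the theorem that d-separation implies conditional independence (Verma and Pearl, 1988; Lauritzen et al., 1990; Richardson, 2003);
3. Rule 3, whose proof adds intervention nodes and a further analysis of paths (Pearl, 1995).

Later work has streamlined these foundations. Malinsky, Shpitser and Richardson (2019) give short proofs of the rules, starting from the global Markov property of split-node graphs. Heymann, De Lara and Chancelier (2021) reduce the rules to one, by introducing intervention variables and a separation criterion whose equivalence with d-separation is proved in companion papers. The complete algorithm of Bareinboim and Pearl (2013) covers more cases than PB's criterion, but it too uses the do-calculus.

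The proof given here needs none of the three items, and it quotes no theorem about graphical models. It uses one independence, assumed in the definition of a model, and one rerouting of a path. No conditional independence is derived along the way.

The ingredients have a history. Our pruned graph is that of Darwiche's test for d-separation (Darwiche, 2009, Chapter 4). The set we call the core corresponds to the requisite nodes of Shachter (1998), and is a union of the ancestral components of Correa, Lee and Bareinboim (2021). Their Lemma 3 is the closest precedent for our Lemma 1; see also Tian (2004). The substitution that proves it is the node splitting of Richardson and Robins (2013), and the division of a conditioning event between independent groups of disturbances appears in Heymann, De Lara and Chancelier (2021) and Garrabrant et al. (2024). Our contribution is the short route through these ideas, in which one path argument (Lemma 2) takes both of PB's hypotheses straight to the cancellation.

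Section 2 fixes definitions, and Section 3 shows the cancellation in two examples. Section 4 proves the two lemmas, and Section 5 deduces the criterion. Like PB, we write formulae for discrete variables. The Appendix treats general ones.

## 2. Preliminaries: Diagrams, Models and Populations

### 2.1 Diagrams

A *diagram* $H$ is a finite graph with arrows and bidirected arcs, and with no directed cycle. We write $\mathrm{An}(C)$ for the set consisting of $C$ and its ancestors, and put $T(C)=T\setminus \mathrm{An}(C)$. Deleting every edge with an arrowhead in $X$ gives $H_{\overline X}$.

A *collider* on a path is a node at which two arrowheads of the path meet. A path is *open* given $C$ if no node of $C$ emits an arrow along it and all its colliders lie in $\mathrm{An}(C)$. The d-separation statement $(T\perp\!\!\!\perp Y\mid C)_H$ says that no path from $T$ to $Y$ is open given $C$. We use it only as a statement about paths.

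### 2.2 Models and Interventions

**Definition 1 (Model).** A *model on $H$* consists of an equation $V_i=f_i(PA_i,U_i)$ for each node, where $PA_i$ are the parents of $V_i$, and a joint law for the disturbances $U_i$ such that, for disjoint sets of nodes $A$ and $B$,

$$U_A \text{ and } U_B \text{ are independent if no bidirected arc joins } A \text{ to } B. \tag{2.1}$$

Two models *agree on $A$* if they have the same functions at the nodes of $A$ and the same law for $U_A$.

Condition (2.1) is the meaning of a missing arc (PB, footnote 4). It holds, in particular, when arcs stand for mutually independent hidden common causes.

The intervention $do(x)$ replaces the equations of $X$ by the constants $x$ and discards their disturbances. The resulting model $M_x$ has distribution $P(\cdot\mid do(x))$. It is a model on $H_{\overline X}$, and also on $H$, since a function may ignore an argument. It agrees with $M$ on every set disjoint from $X$.

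### 2.3 Selection Diagrams and Transportability

The next definitions are PB's. The model $M$ describes the study population and $M^*$ the target, whose probabilities carry a star. The sets $X,Y,Z$, and likewise $X,Y,W$, are disjoint sets of measured variables.

**Definition 2 (Selection diagram).** Let $M$ and $M^*$ be models on $G$. Let $D$ be obtained from $G$ by adding a set $S$ of new nodes, each with a single edge $S_i\to V_i$. The pair $(M,M^*)$ *induces* $D$ if the two models agree on the set of nodes of $G$ that receive no such arrow.

We regard each $S_i$ as a constant that no equation uses. Both $M$ and $M^*$ are then models on $D$.

**Definition 3 (Transportability).** A quantity of the target population is *transportable* if, among pairs inducing $D$, it is determined by the observational and interventional distributions of $M$ together with the observational distribution of $M^*$. It is *trivially transportable* if the last of these suffices.

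**Definition 4 ($S$-admissibility).** A set $Z$ is *$S$-admissible* for the effect of $X$ on $Y$ if $(S\perp\!\!\!\perp Y\mid X,Z)_{D_{\overline X}}$.

## 3. Invariance by Cancellation: Motivating Examples

**Example 1.** Take PB's surrogate endpoint diagram, with edges $X\to Z\to Y$, $X\to Y$, $X\leftrightarrow Y$ and $S\to Z$. On the event $Z=z$ we may write $z$ in place of $Z$ in the equation for $Y$. Since $U_Y$ and $U_Z$ are independent,

$$P(y,z\mid do(x))=P\big(f_Y(x,z,U_Y)=y\big)\;P\big(f_Z(x,U_Z)=z\big).$$

Moving to the target changes only the second factor, which cancels when we condition on $z$. Hence $P^*(y\mid do(x),z)=P(y\mid do(x),z)$.

**Example 2.** Now take $X\to W\to Y$, $X\leftrightarrow W$ and $S\to Y$. In the target,

$$P^*(y,w)=P^*\big(f^*_Y(w,U_Y)=y\big)\;P^*(w).$$

Intervening on $X$ changes only the second factor, which again cancels. Hence $P^*(y\mid do(x),w)=P^*(y\mid w)$.

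The do-calculus assigns the first example to Rule 1 and the second to Rule 3, but the computation is the same. It remains to say, for an arbitrary diagram, which mechanisms enter the first factor.

## 4. Formalizing Invariance

**Definition 5 (Core).** Let $Y$ and $C$ be disjoint sets of nodes of $H$. The *pruned graph* is obtained by restricting $H$ to $\mathrm{An}(Y\cup C)$ and deleting the arrows that leave $C$. The *core* of $Y$ given $C$ is the union of the connected components of the pruned graph that meet $Y$. Edges of both kinds count toward connectivity, regardless of direction.

**Lemma 1.** *Two models on $H$ that agree on the core of $Y$ given $C$ have the same $P(y\mid c)$, for every $c$ to which both give positive probability.*

*Proof.* Let $A$ be the core and $B$ the remaining nodes of the pruned graph. In either model, substitute the constants $c$ for the variables $C$ on the right-hand side of every equation, and mark the solution of the new system by a tilde. Solve the old and new systems in causal order with the same disturbances. They give the same values up to and including the first node of $C$, if any, that misses its value in $c$. So the events $C=c$ and $\tilde C=c$ coincide, and on them $Y=\tilde Y$. The pruned graph has no edge between $A$ and $B$. Hence the new equations of $A$ compute $\tilde Y$ and $\tilde C_A$ from $U_A$ alone, those of $B$ compute $\tilde C_B$ from $U_B$ alone, and (2.1) gives

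$$P(y,c)=P(\tilde Y=y,\ \tilde C_A=c_A)\;P(\tilde C_B=c_B), \tag{4.1}$$

where $C_A=C\cap A$ and $C_B=C\cap B$. The first factor is the same in both models. The second cancels when (4.1) is divided by its sum over $y$. ∎

**Lemma 2.** *Let $T,Y,C$ be disjoint. If $(T\perp\!\!\!\perp Y\mid C)$ holds in $H_{\overline{T(C)}}$, then the core of $Y$ given $C$ in $H$ contains no node of $T$.*

*Proof.* Otherwise the pruned graph has a path from $T$ to $Y$. If the path has nodes outside $\mathrm{An}(C)$, the first of them lies in $\mathrm{An}(Y)$; replace the rest of the path by a directed path from that node to $Y$. This directed part stays outside $\mathrm{An}(C)$, so it meets neither $C$ nor the earlier part. Now discard everything before the last $T$-node. On the resulting path, no node of $C$ emits an arrow and every collider lies in $\mathrm{An}(C)$. The path survives in $H_{\overline{T(C)}}$: its only $T$-node is the first, and if that node is outside $\mathrm{An}(C)$, the path is directed away from it. The set $\mathrm{An}(C)$ is also unchanged, since no arrow into it is deleted. The path is therefore open in $H_{\overline{T(C)}}$, contrary to hypothesis. ∎

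## 5. Transportability of Causal Effects: Proof of the Criterion

### 5.1 The Two Theorems

As PB do tacitly, we consider pairs of models for which the conditional probabilities in a transport formula are defined wherever they receive positive weight. We call this *overlap*. It is automatic for strictly positive observational distributions. Section 5.2 removes it from Theorem 1 and from condition 2 below, and shows that condition 3 is false without it.

**Theorem 1 (PB, Theorem 2).** *If $Z$ is $S$-admissible, then $P^*(y\mid do(x),z)$ is transportable, and*

$$P^*(y\mid do(x),z)=P(y\mid do(x),z). \tag{5.1}$$

*Proof.* Let $A$ be the core of $Y$ given $X\cup Z$ in $D_{\overline X}$. No arrowhead points to $S$, so Lemma 2 applies with $T=S$, and $A$ avoids $S$. It also avoids $X$, whose nodes are isolated in the pruned graph. No node of $A$ receives a selection arrow, since the tail of that arrow would belong to $A$. Thus $M_x$ and $M^*_x$ agree on $A$, and Lemma 1 gives (5.1). ∎

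**Theorem 2 (PB, Theorem 3).** *Each of the following conditions implies that $P^*(y\mid do(x))$ is transportable.*

1. *It is trivially transportable.*
2. *Some set $Z$, which may be affected by $X$, is $S$-admissible, and $P^*(z\mid do(x))$ is transportable.*
3. *Some set $W$ satisfies $(X\perp\!\!\!\perp Y\mid W)$ in $D_{\overline{X(W)}}$, and $P^*(w\mid do(x))$ is transportable.*

*Proof.* Condition 1 suffices by Definition 3.

Under condition 2, averaging (5.1) over $z$ gives

$$P^*(y\mid do(x))=\sum_z P(y\mid do(x),z)\,P^*(z\mid do(x)). \tag{5.2}$$

Under condition 3, Lemma 2 with $T=X$ shows that the core of $Y$ given $W$ in $D$ avoids $X$. So $M^*$ and $M^*_x$ agree on it, and Lemma 1 gives $P^*(y\mid do(x),w)=P^*(y\mid w)$. Averaging over $w$,

$$P^*(y\mid do(x))=\sum_w P^*(y\mid w)\,P^*(w\mid do(x)). \tag{5.3}$$

In each sum, the first factor is read from the available distributions, and the second is determined by them by hypothesis. ∎

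This completes the proof of the criterion. The second factors may be transportable for any reason, including another application of the theorem.

**Example 3.** Let $D$ have edges $X\to W\to Z\to Y$, $X\leftrightarrow W$, $X\leftrightarrow Y$ and $S\to Z$. In $D_{\overline X}$, the core of $Y$ given $\{X,Z\}$ is $\{Y\}$, and the core of $W$ given $X$ is $\{W\}$. Both avoid $S$. In $D$, the core of $Z$ given $W$ is $\{Z,S\}$, which avoids $X$. Hence

$$P^*(y\mid do(x))=\sum_z P(y\mid do(x),z)\sum_w P^*(z\mid w)\,P(w\mid do(x)).$$

### 5.2 The Role of Overlap

A stratum $z$ may occur in the target and never in the study. Formula (5.1) is then undefined, but another experiment supplies the missing quantity.

**Corollary 1.** *Let $Z$ be $S$-admissible, let $A$ be as in the proof of Theorem 1, and put $Z'=Z\cap A$ and $Z''=Z\setminus A$. Whenever $P^*(z\mid do(x))>0$,*

$$P^*(y\mid do(x),z)=P(y\mid do(x,z''),z'),$$

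*and the right-hand side is defined. Thus the transportability claims of Theorem 1 and of condition 2 need no overlap.*

*Proof.* Both $M_{x,z''}$ and $M^*_x$ are models on $D_{\overline X}$, and they agree on $A$. They therefore share the first factor of (4.1). For $M_{x,z''}$ the second factor is 1. So $P^*(y,z\mid do(x))=\beta\,P(y,z'\mid do(x,z''))$, with $\beta$ not depending on $y$. The sum over $y$ is positive, and dividing by it gives the claim. ∎

For condition 3, overlap means that $P^*(w)>0$ whenever $P^*(w\mid do(x))>0$. No proof can omit this assumption.

**Example 4.** Let $D$ be $X\to W\to Y\leftarrow S$, with binary variables. The separation in condition 3 holds, and $P^*(w\mid do(x))=P(w\mid do(x))$ for every pair inducing $D$. Let both populations have the equations $X=0$ and $W=X$, and let the study population have $Y=0$. The target equations $Y=0$ and $Y=W$ then yield the same available distributions. Yet they give $P^*(Y=1\mid do(X=1))$ the values 0 and 1.

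## 6. Conclusions

The two graphical conditions of PB express one fact: a conditional probability is unaffected by changes to mechanisms outside its core. If the core avoids the selection nodes, the probability can be taken from the experiment. If it avoids the treatment, the probability can be taken from observations on the target.

We have reproved sufficiency, which is all that the criterion asserts. As PB note, some transportable effects escape it. Deciding every case requires the further analysis of Bareinboim and Pearl (2013), which we have not tried to simplify.

## Appendix

Only Lemma 1 needs attention when the variables are not discrete. Let variables and disturbances take values in standard Borel spaces, and let the $f_i$ be measurable. We use the existence of conditional distributions in the following form (Kallenberg, 2017, Chapter 1): a probability kernel $\rho(dt,du\mid a)$ into a product of two standard Borel spaces can be written as $\lambda(dt\mid a)\,\mu(du\mid a,t)$, with probability kernels $\lambda$ and $\mu$.

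**Lemma 1′.** *Models on $H$ that agree on the core $A$ of $Y$ given $C$ have a common version of the conditional law of $Y$ given $C$.*

The proof is the familiar argument that independent inputs stay independent given the transcript of a two-party protocol (see Kushilevitz and Nisan, 1997, for the underlying rectangle property).

*Proof.* List $C$ as $C_1,\dots,C_k$ in causal order. The substitution in Lemma 1 gives measurable functions with

$$Y=g(C,U_A),\qquad C_j=\begin{cases}g_j(C_{<j},U_A), & C_j\in A,\\ g_j(C_{<j},U_B), & C_j\in B.\end{cases}$$

The function $g$, and the $g_j$ of the first kind, are composed from the equations of $A$.

We show by induction that, given $C_{\le j}$, the pair $(U_A,U_B)$ has a product law $\mu_j\otimes\nu_j$, where the kernel $\mu_j$ is common to the models. For $j=0$ this is (2.1).

Suppose $C_j\in A$. Draw $u$ from $\mu_{j-1}(\cdot\mid c_{<j})$, and write the joint law of $(g_j(c_{<j},u),u)$ as

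$$\lambda(dc_j\mid c_{<j})\,\mu_j(du\mid c_{\le j}).$$

One choice of these kernels serves all the models. Put $\nu_j=\nu_{j-1}$. The law of $(C_j,U_A,U_B)$ given $C_{<j}$ is then $\lambda(dc_j)\,\mu_j(du_A)\,\nu_j(du_B)$, which proves the step. If $C_j\in B$, exchange the roles of $A$ and $B$, so that $\mu_j=\mu_{j-1}$.

The image of $\mu_k(\cdot\mid c)$ under $g(c,\cdot)$ is the required version. ∎

Overlap now means absolute continuity: $P^*(dz\mid do(x))\ll P(dz\mid do(x))$ in (5.2), and $P^*(dw\mid do(x))\ll P^*(dw)$ in (5.3). Any version of the first factor then equals the common version almost everywhere under the weighting measure. The proofs of Theorems 1 and 2 go through with integrals in place of sums.
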